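# Minimax Steady-state Regret in Online Non-stochastic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the control of a known linear system under adversarial convex costs, with regret measured against the best steady-state of an affine controller. For $N$ states and $(\gamma,\kappa)$-strongly stabilizing gains, Hebbar, Hutchinson, Alizadeh and Langbort used a non-convex optimization oracle to obtain expected regret of order $(N\kappa)^{3/2}\gamma^{-1}GD\sqrt T$. Here $G$ bounds the gradients and $D$ is their bound on the benchmark steady-states. We give a deterministic, oracle-free algorithm with regret $GD\sqrt{2T/\gamma}+\mathcal O(1)$, and show that the leading term is optimal up to an absolute constant. We then treat each system individually. For every stabilizable system and every bounded set of steady-states, the algorithm has regret at most $G\rho\sqrt T+\mathcal O(1)$, where $\rho$ is the radius of the set in a norm given by a Riccati equation. When $G$ bounds the gradients in root mean square, this is the asymptotic minimax regret, including the constant. When $G$ bounds every gradient, it is optimal up to a factor of order $\sqrt{\min\{N,\log(2\kappa/\gamma)\}}$.

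## I. Introduction

Online non-stochastic control (ONC) asks how well a dynamical system can be operated when its costs are chosen by an adversary [1]. The standard model is the linear system
$$x_{t+1}=Ax_t+Bu_t+w_t, \tag{1}$$
with state $x_t\in\mathbb R^N$, input $u_t\in\mathbb R^M$ and disturbance $w_t$. A learner commits to $u_t$ before seeing the convex cost $f_t$, and its total cost $\sum_t f_t(x_t)$ is compared with a benchmark chosen in hindsight.

Agarwal et al. [1] took the benchmark to be the best linear feedback controller. Hebbar and Langbort [2] proposed the best steady-state under a constant input instead. Hebbar, Hutchinson, Alizadeh and Langbort [3] enlarged this to the set $\mathcal Z$ of steady-states of controllers $u=-Kx+v$, where $K$ is $(\gamma,\kappa)$-strongly stabilizing and $\|v\|\le U$. Since $\mathcal Z$ need not be convex, they run a batched Follow-the-Perturbed-Leader method with a non-convex oracle. Against an oblivious adversary, their Theorem 8 bounds the expected regret by
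$$10NL\bar D\sqrt{2NT\Big(1-\tfrac{\ln(2\kappa)}{\ln(1-\gamma)}+\tfrac{8\kappa^3}{\gamma^2}\Big)}+\mathcal O(1). \tag{2}$$
Here $\bar D\ge D_{\mathcal Z}\triangleq\kappa\|B\|U/\gamma$, and $L$ enters their proof as the Lipschitz constant of the costs. Our $G$ plays that role below.

The order $\sqrt T$ cannot be improved, so the effect of the dynamics lies in its coefficient. This raises the question we study: *what is the smallest coefficient achievable on a given system?*

We show that it is governed by one number, the *Riccati radius* $\rho$ of the benchmark set.

1. A deterministic algorithm, using one subgradient and a few matrix-vector products per step, has regret at most $G\rho\sqrt T+\mathcal O(1)$ against adaptive adversaries (Theorem 8).
2. For $\mathcal Z$, it has regret at most $GD_{\mathcal Z}\sqrt{2T/\gamma}+\mathcal O(1)$. This improves (2) by a factor of order $(N\kappa)^{3/2}\gamma^{-1/2}$, and is optimal in $G,\kappa,\gamma,\|B\|,U$ and $T$ jointly (Theorem 9(c)).
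3. On every system, $G\rho\sqrt T$ is asymptotically exact under a root-mean-square gradient bound. Under a pointwise bound it is optimal up to the square root of a logarithm that does not involve $T$ (Theorem 9(a),(b)).
4. A self-tuning version competes with all steady-states at once (Theorem 10). This covers dynamic controllers, an extension left open in [3].

### A. Other related literature

The analyses in [2], [3] split the regret into the regret of a sequence of targets and the error in tracking them. Methods based on online learning with memory [5], [6] likewise charge the learner for moving. The most general result of this type that we know is Xu's counterfactual tracking [4]. It reduces online control to online learning with switching costs, pricing each switch by the sum of the norms of the deviations it causes. It handles far more general policy classes than ours, and it is minimax optimal up to a system-dependent factor. For steady-state benchmarks, the dependence on the system is what we determine. Section V shows that pricing switches in this way can lose an unbounded factor already when $N=2$.

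Several of our ingredients are known. The least squared error of a step response, and its relation to cheap control and all-pass systems, is a classical performance limit [7], [8]. Our potential argument extends Zinkevich's [9]. When $A=0$ and $B=I$, our algorithm reduces to the interleaving method for delayed feedback [10]. Gradient steps based at a predicted state appear in [11], and storage functions have been related to regret in [12]. The step size in Theorem 10 adapts ideas from [13], [14], and the block argument in Lemma 15 is standard for switching costs (see, e.g., [15]). To our knowledge, the link between the cheap-control cost and minimax regret is new, as are the lower bounds that establish it for every system.

### B. Paper Roadmap

Section II defines the benchmarks and the Riccati radius. Section III gives the algorithm, and Section IV the upper and lower bounds. Section V compares our guarantee with tracking-based ones on an example. Full proofs are in the Appendix.

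## II. Problem Setup

The pair $(A,B)$ is known and stabilizable. At time $t$ the learner sees $x_t$, picks $u_t\in\mathbb R^M$, and then observes $f_t$. Our upper bounds need only a subgradient $g_t\in\partial f_t(x_t)$. They hold for every realized cost sequence, so the adversary may be adaptive. Our lower bounds use an oblivious adversary and allow randomized learners that observe all of $f_t$.

**Assumption 1 (No disturbances).** $w_t=0$ for all $t$.

This is also the setting of the main theorem of [3]. Appendix A restores the disturbances. A *trajectory* is a sequence with $x_{t+1}-Ax_t\in\operatorname{range}B$ for all $t$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_P^2=x^\top Px$.

### A. Notion of Regret

**Definition 2 (Affine benchmark [3]).** Fix $\kappa\ge1$, $\gamma\in(0,1]$, and a convex set $\mathcal U\subset\mathbb R^M$ whose elements have norm at most $U$. Let $\mathcal K$ be the set of gains $K$ such that $A-BK=H^{-1}JH$ for some $H,J$ with $\|J\|\le1-\gamma$ and $\|H\|\|H^{-1}\|\le\kappa$. Define
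$$\mathcal Z=\{z: z=(A-BK)z+Bv\ \text{ for some } K\in\mathcal K,\ v\in\mathcal U\}.$$

Whenever $\kappa$ and $\gamma$ appear, $\mathcal K$ is assumed non-empty.

**Definition 3 (Steady-state subspace).**
$$\mathcal S=\{z:(I-A)z\in\operatorname{range}B\},\qquad \mathcal S_D=\{z\in\mathcal S:\|z\|\le D\}.$$

The subspace $\mathcal S$ contains every equilibrium of the plant under any controller, whether static, dynamic or nonlinear. In particular $\mathcal Z\subset\mathcal S$. A *benchmark* is any bounded set $\mathcal B\subset\mathcal S$ with at least two points, and
$$\mathcal R_{\mathcal B}(T)=\sum_{t=1}^Tf_t(x_t)-\inf_{z\in\mathcal B}\sum_{t=1}^Tf_t(z).$$
For $\mathcal B=\mathcal Z$ this is the regret of [3]. Throughout, $D$ is a number with $\mathcal B\subset\mathcal S_D$.

To measure the size of a benchmark, consider the *cheap-control* problem, in which inputs are free:
$$x^\top Px=\min\Big\{\sum_{k\ge0}\|x_k\|^2:\ (x_k)\text{ is a trajectory with }x_0=x\Big\}. \tag{3}$$
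The square-summable trajectories form a closed subspace of $\ell_2$, and by stabilizability one of them starts at each $x$. The minimizer therefore exists and is linear in $x$. Thus (3) defines a symmetric matrix $P\succeq I$, which solves the Riccati equation with state weight $I$ and input weight zero. Put
$$p=\|P\|,\qquad W=I+P.$$

**Definition 4 (Riccati radius).** $\rho(\mathcal B)=\min_c\sup_{z\in\mathcal B}\|z-c\|_W$. The minimizing $c$ is the *center* of $\mathcal B$.

The center lies in the closed convex hull of $\mathcal B$, hence in $\mathcal S_D$. The quantity $\|z-c\|_W^2$ is the least total squared error of a transfer from $c$ to $z$ that begins one step late.

### B. Assumptions

**Assumption 5 (Growth of gradients).** Each $f_t:\mathbb R^N\to\mathbb R$ is convex, and $\|g\|\le G_0+G_1\|x\|$ for all $x$ and $g\in\partial f_t(x)$. We write $G=G_0+G_1D>0$.

Lipschitz costs have $G_1=0$. The condition of [3], that $\|\nabla f_t(x)\|\le LR$ whenever $\|x\|\le R$, imposed for all radii $R\ge R_0$, gives $G_0=LR_0$ and $G_1=L$. Quadratic costs are therefore included.

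## III. Online Control Algorithm

Non-convexity of $\mathcal Z$ and switching between gains are both avoidable. The set $\mathcal S_D$ is convex, and a single gain can hold the system at any of its points. The harder task is to obtain the right coefficient, and we make two choices for that purpose.

First, we steer toward a target $r$ with the input that minimizes $\|Ax+Bu-r\|_P$. This input is $u=\Gamma(r-Ax)$, and the next state is $Fx+B\Gamma r$, where
$$\Gamma=(B^\top PB)^\dagger B^\top P,\qquad F=(I-B\Gamma)A.$$
Second, each gradient step starts from the state, whereas in [2] it starts from the previous target.

> **Algorithm 1: Lossless gradient control**
>
> **Require:** radius $D$, point $c\in\mathcal S_D$, step sizes $\eta_t>0$
>
> Set $y_1=r_1=c$. For $t=1,\dots,T$:
> 1. Apply $u_t=\Gamma(r_t-Ax_t)$.
> 2. Observe $g_t\in\partial f_t(x_t)$.
> 3. Set $r_{t+1}=\Pi_{\mathcal S_D}(y_t-\eta_tg_t)$.
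> 4. Set $y_{t+1}=Fy_t+B\Gamma r_t$.

The vector $y_t$ is the state with its initial transient removed:
$$x_t-y_t=F^{t-1}(x_1-c). \tag{4}$$
The Euclidean projection $\Pi_{\mathcal S_D}$ is a fixed linear projection followed by a rescaling. Once the matrices are computed, each step costs $\mathcal O(N(N+M))$ operations.

The analysis rests on the fact that this closed loop conserves energy between target and state.

**Lemma 6 (Losslessness).** If $y\in\mathbb R^N$, $r,z\in\mathcal S$ and $y^+=Fy+B\Gamma r$, then
$$\|y^+-z\|_P^2+\|y-z\|^2=\|y-z\|_P^2+\|r-z\|^2.$$

The same identity controls the state. With $\Delta=\|x_1-c\|_P$, define
$$\mathcal G=G\sqrt T+G_1(\|c\|_P+\Delta),\qquad C_0=2p\Delta\big(G_0+G_1(\sqrt p\,D+\Delta)\big).$$
The constant $C_0$ does not depend on $T$, and it vanishes when $x_1=c$.

**Lemma 7 (Bounded state).** For any step sizes, Algorithm 1 satisfies
$$\|x_t\|\le\sqrt p\,D+\Delta,\qquad \sum_{t=1}^T\|g_t\|^2\le\mathcal G^2,\qquad \sum_{t=1}^T\langle g_t,x_t-y_t\rangle\le C_0.$$

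Both lemmas are proved in Appendix C.

*Remark 1 (Scope).* The set $\mathcal U$ defines the benchmark and does not constrain the learner. Our inputs are bounded uniformly in $T$, but the offsets $\Gamma r_t$, unlike those used in [3], need not lie in $\mathcal U$. We also rely on convexity of the costs, so the non-convex extension noted in [3] is not covered.

## IV. Regret Results

**Theorem 8 (Upper bound).** Let $\mathcal B\subset\mathcal S_D$ be a benchmark, $c\in\mathcal S_D$, and $\bar\rho\ge\sup_{z\in\mathcal B}\|z-c\|_W$. Algorithm 1 with $\eta_t=\bar\rho/\mathcal G$ guarantees
$$\mathcal R_{\mathcal B}(T)\le\bar\rho\,\mathcal G+C_0=G\bar\rho\sqrt T+\mathcal O(1).$$
In particular:

(a) Taking $c$ to be the center of $\mathcal B$ and $\bar\rho=\rho(\mathcal B)$ gives
$$\mathcal R_{\mathcal B}(T)\le G\rho(\mathcal B)\sqrt T+\mathcal O(1).$$

(b) Taking $c=0$, $D=D_{\mathcal Z}$ and $\bar\rho=D\sqrt{2/\gamma}$ gives
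$$\mathcal R_{\mathcal Z}(T)\le GD_{\mathcal Z}\sqrt{2T/\gamma}+\mathcal O(1).$$

(c) Taking $c=0$ and $\bar\rho=D\sqrt{5\kappa/\gamma}$ gives, for any $D$,
$$\mathcal R_{\mathcal S_D}(T)\le GD\sqrt{5\kappa T/\gamma}+\mathcal O(1).$$

In (b) and (c), the $\mathcal O(1)$ term is zero when $x_1=0$.

*Proof (Sketch).* For $z\in\mathcal S_D$, define
$$V_t(z)=\|y_t-z\|_P^2+\|r_t-z\|^2. \tag{5}$$
By Lemma 6, $V_t(z)$ obeys the same one-step inequality as the squared distance in ordinary online gradient descent. The dynamics enter only through $V_1(z)=\|z-c\|_W^2$, so no tracking error has to be bounded. Appendix C has the details. ∎

Part (c) covers every steady-state of norm at most $D$. It also improves the order $GD(\kappa/\gamma)\sqrt T$ proved in [2] for constant inputs.

We turn to lower bounds. We say that a class of cost sequences *forces regret* $R$ if, for every learner and every $x_1$, some fixed sequence in the class gives expected regret at least $R$.

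**Theorem 9 (Optimality).** In (a) and (b), let $(A,B)$ be any stabilizable pair, let $\mathcal B$ be any benchmark, and put $\rho=\rho(\mathcal B)$.

(a) Let $T\ge2$. Consider convex costs with Lipschitz constants $L_t$ satisfying $\frac1T\sum_tL_t^2\le G^2$. This class forces regret
$$\frac{G\rho\sqrt T}{\sqrt{1+p\,e^{-(T-2)/p}}}.$$
On the same class, if $x_1=c$ is the center of $\mathcal B$, Algorithm 1 with $\eta_t=\rho/(G\sqrt T)$ has regret at most $G\rho\sqrt T$.

(b) Let $T\ge3+4p\ln p$ and $\Lambda=\min\{N,\ln(4p)\}$. Linear costs with every gradient of norm at most $G$ force regret
$$\frac{G\rho\sqrt T}{24\sqrt\Lambda}.$$

(c) For all $\kappa\ge1$, $\gamma\in(0,\frac12]$ and $\beta,U>0$, there is a system with $N=3$, $M=1$, $\|B\|=\beta$ and $\mathcal U=[-U,U]$ with the following property. For every $T\ge1/\gamma$, convex $G$-Lipschitz costs force regret
$$\tfrac1{88}\,GD_{\mathcal Z}\sqrt{T/\gamma}$$
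against $\mathcal Z$.

*Proof (Sketch).* The optimal error sequence in (3) is orthogonal to every change the learner can make to a trajectory. If the adversary uses this sequence as its gradients, with a random sign, then seeing the sign does not help the learner. A steady-state chosen in hindsight still profits from it. One such sequence gives (a). For (b) we start a new sequence at each step, and pause whenever their sum threatens the gradient bound. Part (c) embeds a switching cost of $1/\gamma$ in the dynamics. Appendix D has the details. ∎

Since $p\le\kappa^2/\gamma$ (Lemma 13), we have $\Lambda\le\ln(4\kappa^2/\gamma)$. In any fixed dimension, part (b) matches Theorem 8(a) up to a constant that is uniform over systems and benchmarks.

The tunings in Theorem 8(b),(c) are explicit, but the exact radius of a non-convex set may be hard to compute. The next result needs no such computation.

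**Theorem 10 (All steady-states at once).** Fix $\rho_0>0$. Run Algorithm 1 with $c=0$ and $\eta_t=\mu_t/(2\mathcal G)$, where
$$\mu_t=\max\Big\{\rho_0,\ \max_{s\le t}\sqrt{V_s(0)}\Big\}.$$
Then, for all $z\in\mathcal S_D$ simultaneously,
$$\sum_{t=1}^T\big(f_t(x_t)-f_t(z)\big)\le\mathcal G\Big(\rho_0+3\|z\|_W\ln\Big(1+\frac{4\|z\|_W}{\rho_0}\Big)\Big)+C_0.$$
If $G_1=0$, one may take $D=\infty$, dropping the terms multiplied by $G_1$.

For Lipschitz costs, one algorithm thus competes with the equilibria of all controllers, without knowing $\kappa$, $\gamma$ or $U$. The proof is in Appendix E.

## V. An Example

We now compare Theorem 8 with guarantees of the form "regret of the targets plus the price of switching". In [4], the price of a switch $\delta$ is at least $G$ times the least value of $\sum_k\|x_k\|$ over trajectories starting at $\delta$. Call the regret of a sequence of steady-state targets, plus these least prices, its *tracking bound*. For $\varepsilon\in(0,\frac12]$, take
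$$A=\begin{bmatrix}0&0\\ \varepsilon^3&1-\varepsilon^2\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad z^\circ=\begin{bmatrix}1\\ \varepsilon\end{bmatrix}.$$
Here $\mathcal S$ is spanned by $z^\circ$. Let $\mathcal B$ be the segment $[-z^\circ,z^\circ]$ and let $x_1=0$.

**Proposition 11.** For convex $G$-Lipschitz costs, Algorithm 1 achieves $\mathcal R_{\mathcal B}(T)\le2G\sqrt T$ for every $\varepsilon$. For $T\ge1/(2\varepsilon)$, every online choice of steady-state targets has expected tracking bound at least $G\sqrt{T/(24\varepsilon)}$ on some such cost sequence.

*Proof.* With zero input, the trajectory from $z^\circ$ equals $(0,\varepsilon(1-\varepsilon^2)^{k-1})$ at times $k\ge1$. Hence
$$\|z^\circ\|_W^2\le2(1+\varepsilon^2)+\frac1{2-\varepsilon^2}\le4,$$
and Theorem 8 applies with $c=0$ and $\bar\rho=2$.

Along any trajectory, the second coordinate changes by at most $2\varepsilon^2\|x_k\|$ in step $k$. A summable trajectory from $z^\circ$ must take that coordinate from $\varepsilon$ to $0$, so $\sum_k\|x_k\|\ge\lambda\triangleq1/(2\varepsilon)$. Moving the target from $q_tz^\circ$ to $q_{t+1}z^\circ$ therefore has price at least $G\lambda|q_{t+1}-q_t|$.

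Take $f_t(x)=G\sigma_tx^{(1)}$, with the signs of Lemma 15. By that lemma, the targets' costs plus prices have non-negative mean, while the best point of $\mathcal B$ has mean cost at most $-G\sqrt{\lambda T/12}$. ∎

The gap comes from a transient that is small but long. The sum of its norms is large, while the sum of its squared norms stays bounded.

## VI. Conclusion

Steady-state regret is governed by the radius of the benchmark in the norm induced by $I+P$. A deterministic gradient method attains this radius as its coefficient, which settles the optimal dependence on the parameters of the affine benchmark of [3]. Under a root-mean-square gradient bound, the coefficient is exact for every system. Under a pointwise bound, a factor $24\sqrt\Lambda$ remains between our bounds for an individual system, and we have not determined whether the dependence on $\Lambda$ is necessary. Input constraints and partial observation are natural next cases.

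## Appendix

### A. Extension to non-zero disturbances

We use the superposition argument of [2], [3]. Suppose $\|w_t\|\le\bar w$ and fix $K_0\in\mathcal K$. Let $x_1^d=0$ and $x^d_{t+1}=(A-BK_0)x_t^d+w_t$. The learner knows $x^d_t$ at time $t$, and $\|x_t^d\|\le\kappa\bar w/\gamma$.

Under the input $u_t=\bar u_t-K_0x_t^d$, the nominal state $\bar x_t=x_t-x_t^d$ obeys the undisturbed dynamics with input $\bar u_t$. The costs $f_t(\cdot+x_t^d)$ satisfy Assumption 5 with $G_0$ replaced by $G_0+G_1\kappa\bar w/\gamma$. Running Algorithm 1 on $\bar x_t$ therefore gives Theorems 8 and 10 against $\sum_tf_t(z+x_t^d)$, the benchmark used in [3]. The disturbances may be adaptive.

### B. Some Helpful Lemmas

**Lemma 12 (Riccati identities).** We have $F^\top PB=0$ and $P=I+F^\top PF$. For all $x$,
$$\|F^kx\|_P^2\le(1-1/p)^k\|x\|_P^2,\qquad\sum_{k\ge0}\|F^kx\|^2=\|x\|_P^2.$$
Moreover, $z=Fz+B\Gamma z$ for all $z\in\mathcal S$.

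*Proof.* The matrix $B\Gamma$ is the $P$-orthogonal projector onto $\operatorname{range}B$, so $F^\top PB=0$. Splitting off the first step in (3) gives
$$\|x\|_P^2=\|x\|^2+\min_u\|Ax+Bu\|_P^2=\|x\|^2+\|Fx\|_P^2.$$
The decay follows from $\|x\|^2\ge\|x\|_P^2/p$, and the series follows by telescoping. Finally, $z-Fz-B\Gamma z=(I-B\Gamma)(I-A)z=0$ for $z\in\mathcal S$. ∎

**Lemma 13 (Size of the benchmarks).**

(i) Every $z\in\mathcal Z$ satisfies $\|z\|\le D_{\mathcal Z}$ and $\|z\|_W^2\le2D_{\mathcal Z}^2/\gamma$.

(ii) Every $z\in\mathcal S$ satisfies $\|z\|_W^2\le5(\kappa/\gamma)\|z\|^2$.

(iii) $p\le\kappa^2/\gamma$.

*Proof.* For $K\in\mathcal K$ write $A_K=A-BK$, so that $\|A_K^k\|\le\kappa(1-\gamma)^k$. Using the trajectory $(A_K^kx)$ in (3) gives (iii).

For (i), let $z$ be the steady-state of $(K,v)$. Then
$$\|A_K^kz\|=\|H^{-1}J^k(I-J)^{-1}HBv\|\le(1-\gamma)^kD_{\mathcal Z}.$$
The case $k=0$ bounds $\|z\|$. Summing squares gives $\|z\|_P^2\le D_{\mathcal Z}^2/\gamma$.

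For (ii), fix $K\in\mathcal K$ and put $\alpha=1-\gamma/\kappa$. Define $x_0=z$ and $x_{k+1}=A_Kx_k+\alpha^k(I-A_K)z$. This is a trajectory because $(I-A_K)z\in\operatorname{range}B$. The error $e_k=x_k-\alpha^kz$ satisfies
$$e_0=0,\qquad e_{k+1}=A_Ke_k+(1-\alpha)\alpha^kz.$$
Since $(1-\alpha)\sum_k\|A_K^k\|\le1$, Young's convolution inequality gives $\sum_k\|e_k\|^2\le\sum_k\|\alpha^kz\|^2$. Hence $\|z\|_P^2\le4\|z\|^2/(1-\alpha^2)\le4(\kappa/\gamma)\|z\|^2$. ∎

**Lemma 14 (Test sequences).** For $z\in\mathbb R^N$ and $1\le s<T$, define
$$h_{s,s}(z)=z,\qquad h_{s,t}(z)=F^{t-s-1}z\ \ (s<t<T),\qquad h_{s,T}(z)=PF^{T-s-1}z.$$
Every trajectory satisfies
$$\sum_{t=s}^T\langle h_{s,t}(z),x_t\rangle=\langle z,x_s\rangle+\langle Pz,x_{s+1}\rangle.$$
For a constant trajectory at $z'\in\mathcal S$, the sum equals $\langle Wz,z'\rangle$.

*Proof.* We have $x_{t+1}-Fx_t\in\operatorname{range}B$. By Lemma 12, for every $v$,
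$$\langle PFv,x_{t+1}\rangle=\langle PFv,Fx_t\rangle=\langle Pv,x_t\rangle-\langle v,x_t\rangle.$$
Take $v=F^{t-s-1}z$ and telescope over $s<t<T$. ∎

We will use the following consequence of Hölder's inequality:
$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}. \tag{6}$$

**Lemma 15 (Blocks).** Let $1\le\lambda\le T$. Split $\{1,\dots,T\}$ into consecutive blocks of length $\ell=\lfloor\lambda\rfloor$, the last possibly shorter. Let $\sigma_t$ be constant on each block, with independent uniform signs across blocks. If each real $q_t$ is a function of $\sigma_1,\dots,\sigma_{t-1}$, then
$$\mathbb E\Big[\sum_{t\le T}\sigma_tq_t+\lambda\sum_{t<T}|q_{t+1}-q_t|\Big]\ge0,\qquad\mathbb E\Big|\sum_{t\le T}\sigma_t\Big|\ge\sqrt{\lambda T/12}.$$

*Proof.* On a block $I$ starting at $s$,
$$\sum_{t\in I}\sigma_tq_t\ge|I|\sigma_sq_s-\ell\sum_{t,\,t+1\in I}|q_{t+1}-q_t|,$$
and $\mathbb E\sigma_sq_s=0$. Next, $X=\sum_t\sigma_t$ satisfies $\mathbb EX^2\ge\lfloor T/\ell\rfloor\ell^2\ge\lambda T/4$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. Apply (6). ∎

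**Lemma 16 (Pinelis [16, Theorem 3.5]).** Let $X$ be a finite sum of martingale differences $d_j$ in a Euclidean space, with $\|d_j\|\le c_j$ almost surely for constants $c_j$. Then, for $r>0$,
$$\mathbb P(\|X\|\ge r)\le2\exp\Big(-\frac{r^2}{2\sum_jc_j^2}\Big).$$

### C. Proofs of Lemmas 6 and 7 and Theorem 8

**Lemma 6.** Since $z=Fz+B\Gamma z$ and $r-z\in\mathcal S$, it suffices to treat $z=0$. The vectors $Fy$ and $B\Gamma r$ are $P$-orthogonal, so
$$\|y^+\|_P^2=\|y\|_P^2-\|y\|^2+\|B\Gamma r\|_P^2.$$
This holds for every $y$. The choice $y=r$ gives $y^+=r$, and hence $\|B\Gamma r\|_P^2=\|r\|^2$. Substituting back proves the lemma. ∎

**Lemma 7.** Lemma 6 with $z=0$ gives
$$\|y_{t+1}\|_P^2\le\|y_t\|_P^2-\|y_t\|^2+D^2\le(1-1/p)\|y_t\|_P^2+D^2.$$
Induction yields $\|y_t\|_P^2\le pD^2$. Summing the first inequality yields $\sum_{t\le T}\|y_t\|^2\le\|c\|_P^2+TD^2$.

By (4) and Lemma 12, $\sum_t\|x_t-y_t\|^2\le\Delta^2$ and
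$$\sum_t\|x_t-y_t\|\le\Delta\sum_{k\ge0}(1-1/p)^{k/2}\le2p\Delta.$$
The first claim follows, and Assumption 5 then gives the third. For the second, Minkowski's inequality gives
$$\Big(\sum_{t\le T}\|g_t\|^2\Big)^{1/2}\le G_0\sqrt T+G_1\big(D\sqrt T+\|c\|_P+\Delta\big)=\mathcal G.\qquad∎$$

**Theorem 8.** Fix $z\in\mathcal S_D$. Lemma 6 and non-expansiveness of the projection give
$$\begin{aligned}V_{t+1}(z)-V_t(z)&=\|r_{t+1}-z\|^2-\|y_t-z\|^2\\&\le-2\eta_t\langle g_t,y_t-z\rangle+\eta_t^2\|g_t\|^2.\end{aligned} \tag{7}$$
For a constant step size $\eta$, summing gives
$$\sum_{t=1}^T\langle g_t,y_t-z\rangle\le\frac{\|z-c\|_W^2}{2\eta}+\frac\eta2\sum_{t=1}^T\|g_t\|^2. \tag{8}$$
By convexity and Lemma 7,
$$\sum_{t=1}^T\big(f_t(x_t)-f_t(z)\big)\le\sum_{t=1}^T\langle g_t,y_t-z\rangle+C_0. \tag{9}$$
For $z\in\mathcal B$ and $\eta=\bar\rho/\mathcal G$, the right side of (8) is at most $\bar\rho\,\mathcal G$. This proves the main bound and (a). Parts (b) and (c) follow from Lemma 13. ∎

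### D. Proof of Theorem 9

In each part we draw the cost sequence in advance from a finitely supported distribution, and bound the mean regret of every deterministic learner. Conditioning on the learner's random seed extends the bound to randomized learners. Some sequence in the support then achieves it.

The costs are continuous, so we may take $\mathcal B$ closed. The center $c$ of the smallest ball enclosing a compact set is a convex combination of points of the set on the boundary of that ball. Thus there are $z_i\in\mathcal B$ and probabilities $\pi_i$ with
$$\sum_i\pi_iz_i=c,\qquad\|z_i-c\|_W=\rho. \tag{10}$$

**Part (a).** If $x_1=c$, then $x_t=y_t$ for all $t$, and (8) gives the upper bound.

For the lower bound, draw $\zeta=z_i$ with probability $\pi_i$. Put $\delta=pe^{-(T-2)/p}$ and
$$f_t(x)=-\theta\langle h_{1,t}(\zeta-c),x\rangle,\qquad\theta=\frac{G\sqrt T}{\rho\sqrt{1+\delta}}.$$
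By Lemma 12, every $z$ satisfies
$$\sum_{t=1}^T\|h_{1,t}(z)\|^2\le\|z\|_W^2+p\|F^{T-2}z\|_P^2\le(1+\delta)\|z\|_W^2,$$
so these costs belong to the class.

By Lemma 14, the learner pays $-\theta\langle\zeta-c,\,x_1+Px_2\rangle$. The state $x_2$ is determined before any cost is revealed, so this has mean zero. The comparator $\zeta$ pays $-\theta\langle W(\zeta-c),\zeta\rangle$, which has mean $-\theta\rho^2$ by (10). The mean regret is therefore at least $\theta\rho^2$, as claimed.

**Part (b).** By (10), $\sum_{i,j}\pi_i\pi_j\|z_i-z_j\|_W^2=2\rho^2$. Hence $\mathcal B$ contains two points $\bar z\pm z$ with
$$a\triangleq\|z\|_W\ge\rho/\sqrt2.$$

*The costs.* Set
$$n=\lceil T/2\rceil<T,\qquad b=\sqrt{2\Lambda},\qquad\theta=\frac{G}{(b+1)a},\qquad|m|_*=\sup_{k\ge0}\|F^km\|.$$
Let $\xi_1,\dots,\xi_T$ be independent uniform signs. Starting from $m_1=0$, define
$$\chi_s=\mathbf 1\{s\le n\text{ and }|m_s|_*\le ba\},\qquad m_{s+1}=Fm_s+\chi_s\xi_sz.$$
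Then $\chi_s$ depends only on $\xi_1,\dots,\xi_{s-1}$, and $m_t=\sum_{s<t}\chi_s\xi_sF^{t-s-1}z$. The costs are $f_t(x)=\langle g_t,x\rangle$, where
$$g_t=\theta\sum_{s\le\min\{t,n\}}\chi_s\xi_sh_{s,t}(z)=\begin{cases}\theta(m_t+\chi_t\xi_tz),&t<T,\\ \theta Pm_T,&t=T.\end{cases}$$

*The gradients are bounded.* We have $|Fm|_*\le|m|_*$, and $|z|_*\le a$ by Lemma 12. Considering the cases $\chi_t=0$ and $\chi_t=1$, induction gives $|m_t|_*\le(b+1)a$ for all $t$. The same two cases give $\|g_t\|\le G$ for $t<T$.

For the last step, $m_T=F^{T-n-1}m_{n+1}$ and $T-n-1\ge(T-3)/2\ge2p\ln p$. Therefore
$$\|Pm_T\|\le\sqrt p\,\|m_T\|_P\le p\,e^{-(T-n-1)/(2p)}\|m_{n+1}\|\le(b+1)a,$$
so $\|g_T\|\le G$ as well.

*Pauses have probability at most one half.* We claim that $\mathbb P(|m_s|_*>ba)\le\frac12$ for every $s\le n$.

Suppose first that $\Lambda=N$. Let $Q=\sum_{j\ge0}(F^jz)(F^jz)^\top$. Then $m_s\in\operatorname{range}Q$, and orthogonality of martingale differences gives $\mathbb E\,m_sm_s^\top\preceq Q$. For each $k$,
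$$\|F^kQ^{1/2}\|^2\le\operatorname{tr}\big(F^kQ(F^k)^\top\big)=\|F^kz\|_P^2\le a^2.$$
Hence $|m_s|_*^2\le a^2\,m_s^\top Q^\dagger m_s$, and the right side has mean at most $a^2N$. Markov's inequality proves the claim, since $b^2=2N$.

Suppose instead that $\Lambda=\ln(4p)$. Put $\tau_k=\|F^kz\|_P^2/a^2\in[0,1]$, and note that
$$\sum_k\tau_k\le\frac p{a^2}\sum_k\|F^kz\|^2\le p.$$
The vector $F^km_s$ is a sum of martingale differences whose squared norm bounds add up to at most $a^2\tau_k$. It vanishes if $\tau_k=0$. Otherwise, Lemma 16 gives
$$\mathbb P(\|F^km_s\|>ba)\le2e^{-\Lambda/\tau_k}\le2\tau_ke^{-\Lambda}.$$
The last step uses $\Lambda(1/\tau-1)\ge\ln(1/\tau)$ for $\Lambda\ge1$ and $\tau\in(0,1]$. A union bound over $k$ gives $2pe^{-\Lambda}=\frac12$.

*The regret.* By Lemma 14, the learner pays
$$\theta\sum_{s\le n}\chi_s\xi_s\big(\langle z,x_s\rangle+\langle Pz,x_{s+1}\rangle\big).$$
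The input $u_s$ is chosen before $f_s$ is revealed. Thus $\chi_s$, $x_s$ and $x_{s+1}$ depend only on $\xi_1,\dots,\xi_{s-1}$, and this cost has mean zero.

Let $X=\sum_{s\le n}\chi_s\xi_s$. By Lemma 14, the better of the comparators $\bar z\pm z$ pays $\theta X\langle Wz,\bar z\rangle-\theta a^2|X|$. Since $\mathbb EX=0$, the mean regret is at least $\theta a^2\,\mathbb E|X|$.

The claim above gives $\mathbb EX^2\ge n/2$. The fourth moment of the partial sums grows by at most $6(s-1)+1$ at step $s$, so $\mathbb EX^4\le3n^2$. By (6), $\mathbb E|X|\ge\sqrt{n/24}\ge\sqrt{T/48}$. Using $b+1\le(1+\sqrt2)\sqrt\Lambda$, the mean regret is at least
$$\frac{Ga}{b+1}\sqrt{\frac T{48}}\ge\frac{G\rho\sqrt T}{(1+\sqrt2)\sqrt{96\Lambda}}\ge\frac{G\rho\sqrt T}{24\sqrt\Lambda}.$$

**Part (c).** Take
$$A=\begin{bmatrix}1-2\gamma&0&0\\ \gamma\kappa&1-2\gamma&0\\0&\gamma&1-2\gamma\end{bmatrix},\qquad B=\begin{bmatrix}\beta\\0\\0\end{bmatrix}.$$
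With $H=\operatorname{diag}(\kappa,1,1)$, the matrix $HAH^{-1}$ is $(1-2\gamma)I$ plus $\gamma$ times a shift. Its norm is at most $1-\gamma$, so $0\in\mathcal K$. The offsets $v=\pm U$ show that $\mathcal Z$ contains $\pm z^\star$, where
$$z^\star=D_{\mathcal Z}\big(\tfrac1{2\kappa},\tfrac14,\tfrac18\big).$$

Draw the signs of Lemma 15 with $\lambda=1/\gamma$, and set
$$f_t(x)=\frac G{\sqrt{10}}\big(\sigma_tx^{(3)}+|x^{(2)}-2x^{(3)}|\big).$$
These costs are convex and $G$-Lipschitz. Every trajectory satisfies
$$|x_t^{(2)}-2x_t^{(3)}|=\lambda\,|x^{(3)}_{t+1}-x^{(3)}_t|,$$
so the learner's mean cost is non-negative by Lemma 15.

The absolute value in $f_t$ vanishes at $\pm z^\star$. The better of these two points therefore has mean cost at most
$$-\frac G{\sqrt{10}}\cdot\frac{D_{\mathcal Z}}8\sqrt{\frac T{12\gamma}}.$$
Since $8\sqrt{120}<88$, the proof is complete. ∎

### E. Proof of Theorem 10

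Fix $z\in\mathcal S_D$ and write
$$a=\|z\|_W,\qquad\nu_t=\sqrt{V_t(0)},\qquad\phi_t=a^2-V_t(z).$$
Then $\phi_1=0$ and $\mu_1=\rho_0$. The quantity $\sqrt{V_t(z)}$ is the distance from $(y_t,r_t)$ to $(z,z)$ in a norm in which these pairs have lengths $\nu_t$ and $a$. Hence
$$\phi_t\le2a\nu_t-\nu_t^2. \tag{11}$$

We have $\|r_{t+1}\|\le\|y_t\|+\eta_t\|g_t\|$, and Lemma 6 gives $\|y_{t+1}\|_P^2+\|y_t\|^2=\nu_t^2$. Since $\|g_t\|\le\mathcal G$,
$$\nu_{t+1}\le\nu_t+\eta_t\|g_t\|\le\tfrac32\mu_t. \tag{12}$$

Divide (7) by $2\eta_t$, sum by parts, and use $\sum_t\|g_t\|^2\le\mathcal G^2$. This gives
$$\frac1{\mathcal G}\sum_{t=1}^T\langle g_t,y_t-z\rangle\le\frac{\phi_{T+1}}{\mu_T}+\sum_{t=2}^T\phi_t\Big(\frac1{\mu_{t-1}}-\frac1{\mu_t}\Big)+\frac{\mu_T}4. \tag{13}$$
The first term on the right is at most $3a$, by (11) and (12).

A summand can be non-zero only if $\mu_t>\mu_{t-1}$. In that case $\nu_t=\mu_t$, and $q=\mu_t/\mu_{t-1}\le\frac32$ by (12). Using (11) and $q-1\le q\ln q$, the summand is at most
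$$(2a-\mu_t)(q-1)\le3a\ln q-(\mu_t-\mu_{t-1}).$$
The right side of (13) is therefore at most
$$\rho_0+3a+3a\ln(\mu_T/\rho_0)-\tfrac34\mu_T.$$
If $a=0$, this is at most $\rho_0$. If $a>0$, its maximum over $\mu_T>0$ is attained at $\mu_T=4a$ and equals $\rho_0+3a\ln(4a/\rho_0)$. Inequality (9) now gives the theorem.

When $G_1=0$, the two gradient estimates of Lemma 7 do not involve $D$, so the argument also holds for $D=\infty$. ∎
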